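# A Trichotomy for the Convergence of the Bayesian Control Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian control rule draws a model of the plant from the posterior in every cycle and issues the action that is optimal for that model. This work classifies its asymptotic behavior under Dirichlet-type priors in all finite communicating Markov decision processes with non-degenerate Bernoulli rewards. The rule attains the optimal average reward if and only if the region occupied by optimal control is connected. Its regret is then polylogarithmic if no error can be made outside this region, and polynomial otherwise. If $k$ states lie outside the region, the regret exponent is at most $k/(k+1)$, and every value in $(0,k/(k+1)]$ occurs.

*Keywords:* Adaptive control, Bayesian control rule, Thompson sampling, average reward, regret

## 1. Introduction

A controller facing an unknown plant has to experiment. Some experiments take a single action, such as pulling a lever. Others take several actions in a row, such as walking to a remote corner of a maze and trying a door there. A controller that reconsiders its plan in every cycle abandons most experiments of the second kind halfway. It is not obvious whether this only delays learning, imposes a permanent cost, or prevents learning altogether.

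The *Bayesian control rule* (Ortega & Braun, 2010a) is such a controller. It is Thompson sampling (Thompson, 1933) with a fresh sample in every cycle. It is also what a sequence model learns when it is trained to predict a teacher who knows the plant (Ortega et al., 2021). Ortega & Braun (2010b) proved its convergence for finitely many hypotheses under two assumptions, boundedness and consistency. Boundedness already fails for a coin with two possible biases. Later proofs assume that informative observations keep arriving whichever hypotheses are sampled (Kim, 2017; Banjević & Kim, 2019; Gimelfarb & Kim, 2023). Other analyses change the rule and hold each sample for an episode (Gopalan & Mannor, 2015; Leike et al., 2016; Ouyang et al., 2017). On the negative side, Russo et al. (2018) show that resampling in every cycle can cause a delay exponential in the number of states. This does not determine the long-run behavior in a fixed plant, where logarithmic regret is attainable by other methods (Jaksch et al., 2010).

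The aim of this paper is to determine that behavior for the usual continuous priors, without ergodicity or identifiability assumptions. The answer (Theorem 8) depends on the *optimal region*, the part of the plant that optimal policies occupy in the long run.

1. If the region is connected and no suboptimal action exists outside it, the regret is polylogarithmic.
2. If it is connected and such an action exists, the rule converges, but its regret is polynomial. The possible exponents are determined exactly.
3. If it is disconnected, the regret is linear.

The convergence criterion extends to every fixed resampling period. The lower bound in the second case extends to every controller that learns all connected plants and whose action probabilities converge at a polynomial rate.

## 2. Preliminaries

Let $\mathcal S$ be a set of $S$ states and $\mathcal Z$ a finite set of state–action *pairs*, with at least one pair per state. Each pair $z=(s,a)$ has a known set of conceivable successors, which contains $s$. One may simply take all states. An *operation mode* $m$ assigns to each pair a reward probability $r_m(z)$ and a distribution $p_m(z)$ over its conceivable successors. In cycle $t$ the controller executes $z_t=(s_t,a_t)$ and observes $o_t=(y_t,s_{t+1})$. The reward $y_t\in\{0,1\}$ and the next state are drawn independently according to $r_m(z_t)$ and $p_m(z_t)$. The history up to and including $s_t$ is denoted by $\mathcal F_t$.

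A mode is *communicating* if every state can be reached from every other. The optimality equation
$$g_m+h_m(s)=\max_a\{r_m(s,a)+p_m(s,a)\cdot h_m\}\tag{1}$$
then has a solution, and $g_m$ is the optimal average reward (Puterman, 1994). If $\min h_m=0$, then $h_m$ is bounded by the diameter, the largest minimal expected travel time between two states. The policy $\pi_m$ *tailored* to $m$ picks a maximizing action in each state. Both $h_m$ and $\pi_m$ may be selected in any measurable way.

A *plant* is a communicating mode with $0<r_m<1$. The true plant is $m^*=(r,p)$, and $(g,h)$ is a fixed solution of its optimality equation. Define the gaps and the regret by
$$\Delta(s,a):=g+h(s)-r(s,a)-p(s,a)\cdot h\ge0,\qquad R_T:=\sum_{t\le T}\Delta(z_t).$$
A pair with a positive gap is an *error*. The difference between $R_T$ and $Tg-\sum_{t\le T}y_t$ is a martingale with bounded increments plus a bounded term. Hence, almost surely, the average reward tends to $g$ if and only if $R_T=o(T)$.

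Paths, closed sets and recurrent classes always refer to the transitions of the true plant. The letters $c,C$ denote positive deterministic constants that may change from line to line. Terms $O(1)$ may be random. "Eventually" means almost surely for all sufficiently large $t$. The observations at successive executions of a pair are regarded as entries of an i.i.d. sequence attached to that pair.

Two known results are used repeatedly. The first is Lévy's extension of the Borel–Cantelli lemmas (Williams, 1991, §12.15), applied to each residue class modulo $L$. If $L$ is fixed and $A_t\in\mathcal F_{t+L}$, then almost surely
$$\sum_{t\le T}\mathbf 1_{A_t}=(1+o(1))\sum_{t\le T}\Pr(A_t\mid\mathcal F_t)+O(1).\tag{2}$$

The second is the *inverse Sanov theorem* (Ganesh & O'Connell, 1999). Take a prior of full support on a finite simplex and $n$ i.i.d. samples from $q$, and put $I(E):=\inf_{q'\in E}\mathrm{KL}(q\|q')$. Almost surely, the posterior mass of $E$ is at most $e^{-n(I(E)-o(1))}$ for closed $E$, and at least $e^{-n(I(E)+o(1))}$ for open $E$. For a product of two such models the divergences add.

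## 3. Bayesian Control Rule

Except in Section 7, the prior $w_1$ has a density, bounded above and away from zero, with respect to a product of Beta laws for the $r_m(z)$ and Dirichlet laws for the $p_m(z)$. Their parameters are arbitrary positive numbers. Almost every mode is then communicating. The rule treats actions as interventions, so only observations enter the likelihood:
$$w_{t+1}(dm)\propto P_m(o_t\mid z_t)\,w_t(dm),\qquad \Pr(a_t=a\mid\mathcal F_t)=w_t\{m:\pi_m(s_t)=a\}.\tag{3}$$
If $\bar w_t$ is the posterior of the product prior, then $c\bar w_t\le w_t\le C\bar w_t$.

Let $G_\kappa$ be the set of modes that give every observation, at every pair, at least $\kappa$ times its true probability. These modes have bounded diameter, so $0\le h_m\le H_\kappa$ on $G_\kappa$ for some $H_\kappa\ge1$.

**Lemma 1.** *Fix $\kappa>0$ and $L$. Let $(s^1,a^1),\dots,(s^j,a^j)$ be a path with $j\le L$ and $s^1=s_t$. Let $E_i\subset G_\kappa$ consist of modes with $\pi_m(s^i)=a^i$. Given $\mathcal F_t$, the rule executes this path with probability at least $c\prod_i w_t(E_i)$.*

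*Proof.* On $G_\kappa$, each possible observation has likelihood at least $c$, and the normalizing constant in (3) is at most one. So over $L$ cycles the mass of each $E_i$ shrinks by at most a constant factor. Each transition of the path has probability at least $c$. ∎

A policy *seeks* a set $F$ of pairs if each of its recurrent classes uses a pair of $F$. From every state it then has a path of at most $S$ pairs that ends in $F$. There are finitely many policies. So if the policies of all modes in $E\subset G_\kappa$ seek $F$, then
$$\Pr(\text{a pair of }F\text{ is executed within }S\text{ cycles}\mid\mathcal F_t)\ge c\,w_t(E)^S.\tag{4}$$

## 4. Policy Diagrams

Ortega & Braun (2010b) picture a policy as the region of the state space to which it confines the plant. The region that matters here is the union over all optimal policies.

A *flow* is a distribution $\mu$ on $\mathcal Z$ with $\sum_a\mu(s,a)=\sum_z\mu(z)p(s\mid z)$ for all $s$. Every recurrent class of a stationary policy carries a flow. Since $\mu\cdot r=g-\mu\cdot\Delta$, a flow is called *optimal* if $\mu\cdot\Delta=0$. Let $\mathcal Z^*$ be the union of the supports of the optimal flows. Its states form the *optimal region* $\mathcal S^*$. Put $k:=|\mathcal S\setminus\mathcal S^*|$.

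By convexity, some optimal flow $\mu^*$ has support $\mathcal Z^*$. The chain it induces on $\mathcal S^*$ has a stationary law of full support, so it splits into closed irreducible *components*. The plant is *connected* if there is only one. This decomposition is due to Schweitzer & Federgruen (1978), whose results show that connectedness is equivalent to uniqueness of $h$ up to a constant. An error is *inner* if its state lies in $\mathcal S^*$, and *outer* otherwise.

As an example, take two rooms. Changing rooms pays $1/4$ on average, and staying in the first pays $1/2$. If staying in the second pays less, the plant is connected, and staying there is an outer error. If it pays exactly $1/2$, the plant is disconnected.

Let $N_T$ count the inner errors up to time $T$, and let $V_T$ count the cycles spent outside $\mathcal S^*$.

**Lemma 2.**

*(a) Some component can be left only by an error.*

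*(b) Under any controller, from any state outside $\mathcal S^*$, with probability at least $c$ an error occurs or $\mathcal S^*$ is entered within $S$ cycles.*

*(c) In a connected plant, any controller has $V_T\le CR_T+O(1)$ almost surely. If its conditional error probability tends to zero, then also $R_T\le CN_T+O(1)$.*

*Proof.* (a) Choose uniformly among the error-free actions, and take a recurrent class of this policy. Its flow is optimal, so its pairs lie in $\mathcal Z^*$. It is closed under all error-free pairs, including those of $\mathcal Z^*$. Hence it is a component.

(b) Starting from $\mathcal S^*$, repeatedly add the states at which every error-free action may lead into the current set. If some states were never added, they would be closed under an error-free policy, which would give an optimal flow outside $\mathcal S^*$. So all states are added within $S$ rounds. Each error-free action outside $\mathcal S^*$ leads to a state of an earlier round with probability at least $c$.

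(c) By (a), there are at most $N_T+1$ entries into $\mathcal S^*$. By (b) and (2), $V_T$ is at most $C$ times the number of errors and entries, plus $O(1)$. This is the first claim. If the error probability tends to zero, the outer errors number $o(V_T)+O(1)$ by (2). Then $V_T\le CN_T+O(1)$, and the second claim follows. ∎

Next, one needs to know what the policy of a sampled mode $m$ does in the true plant. Put
$$e(z):=r_m(z)-r(z)+(p_m(z)-p(z))\cdot h_m,\qquad u:=h_m-h,\qquad\gamma:=g_m-g.$$
Equation (1) says that for every pair $z=(s,a)$,
$$u(s)\ge e(z)-\Delta(z)-\gamma+p(z)\cdot u,\quad\text{with equality if }a=\pi_m(s).\tag{5}$$
Averaging over a flow $\mu$ gives
$$\gamma\ge\mu\cdot(e-\Delta),\quad\text{with equality for the recurrent classes of }\pi_m.\tag{6}$$

**Lemma 3.** *There are $\varepsilon_0>0$ and $K\ge1$ such that the following hold for all communicating modes $m$ and all $0<\varepsilon\le\varepsilon_0$.*

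*(a) Suppose $|e|\le\varepsilon_0$ everywhere, $e\le0$ on $\mathcal Z^*\setminus F$, and $\mu\cdot e>0$ for some optimal flow $\mu$. Then $\pi_m$ seeks $F$.*

*(b) Let the plant be connected. Suppose $Y\neq\emptyset$ is closed under $\pi_m$, and $|e|\le\varepsilon$ on $\mathcal Z^*$ and on the pairs that $\pi_m$ uses in $Y$. Then $\pi_m$ makes no inner error in $Y$. If $|e|\le\varepsilon_0$ everywhere, $\pi_m$ makes no error at all.*

*(c) Let the plant be connected and have no outer error. Let $z$ be a pair at a state outside $\mathcal S^*$, with $K\varepsilon\le e(z)\le\varepsilon_0$ and $|e|\le\varepsilon$ at all other pairs. Then $\pi_m$ has a path to $z$ from every state from which $z$ can be reached while staying outside $\mathcal S^*$.*

*Proof.* The recurrent classes of deterministic policies carry finitely many flows $\nu$. Take $2\varepsilon_0$ smaller than every positive value of $\nu\cdot\Delta$.

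(a) By (6), $\gamma\ge\mu\cdot e>0$. The flow $\nu$ of any recurrent class of $\pi_m$ therefore satisfies $\nu\cdot\Delta<\nu\cdot e\le\varepsilon_0$. So $\nu$ is optimal and $\nu\cdot e>0$, which forces $\nu(F)>0$.

(b) Applying (6) to $\mu^*$ gives $\gamma\ge-\varepsilon$. Applying it to a recurrent class of $\pi_m$ in $Y$ gives $\gamma\le\varepsilon-\nu\cdot\Delta$. Hence $|\gamma|\le\varepsilon$, and every such class is optimal. In particular, $\pi_m$ reaches $\mathcal S^*$ from any state of $Y$ in expected time at most $C$.

Sum (5) along the chain of $\mu^*$, from one state of $\mathcal S^*$ until it hits another. This shows that $u$ varies by at most $C\varepsilon$ on $\mathcal S^*$. Adding a constant to $u$ does not affect (5), so assume $|u|\le C\varepsilon$ on $\mathcal S^*$. Now sum (5) along $\pi_m$, from $s\in Y$ until its first later visit to $\mathcal S^*$:
$$u(s)\le C\varepsilon-\Delta(s,\pi_m(s)).$$
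For $s\in\mathcal S^*$ the gap is thus at most $C\varepsilon$, and it vanishes if $\varepsilon_0$ is small enough.

If $|e|\le\varepsilon$ everywhere, take $Y=\mathcal S$. Summing (5) along an error-free policy until it hits $\mathcal S^*$ gives $u\ge-C\varepsilon$ everywhere. The same conclusion then holds at every state.

(c) By (b), $\pi_m$ makes no error, so $\mathcal S^*$ is closed under $\pi_m$. The proof of (b) with $Y=\mathcal S^*$ gives $|\gamma|\le\varepsilon$ and $|u|\le C\varepsilon$ on $\mathcal S^*$. Extend a shortest path from $s$ to $z$ outside $\mathcal S^*$ to a policy. Summing (5) along this policy until it hits $\mathcal S^*$ gives $u(s)\ge cK\varepsilon-C\varepsilon$. If $\pi_m$ had no path from $s$ to $z$, summing along $\pi_m$ would give $u(s)\le C\varepsilon$. This is impossible for large $K$. ∎

## 5. Exploration

The rule contains no forced exploration, and the true mode has posterior probability zero. Its visits must therefore be driven by sets of modes that overrate the pair in question.

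Let $n_z(t)$ count the executions of $z$ before time $t$, and put
$$d_z(m):=|r_m(z)-r(z)|+\|p_m(z)-p(z)\|_1.$$
On $G_\kappa$ one has $|e(z)|\le H_\kappa d_z(m)$. Fix $\varepsilon_1$ so small that the ball $\mathcal B:=\{m:\max_zd_z(m)\le\varepsilon_1\}$ lies in $G_{1/2}$ and $|e|\le\varepsilon_0$ on $\mathcal B$.

**Theorem 1.** *There is $c_0>0$ such that eventually $n_z(t)\ge c_0\log t$ for all pairs $z$.*

*Proof.* Let $z=(s,a)$. Let $m^z$ agree with $m^*$ except at $z$, where its reward probability is $1-\eta$ and its successor law is $(1-\eta)\mathbf 1_s+\eta p(z)$. Traveling to $s$ and repeating $a$ earns at least $(1-\eta)/(1+C\eta)$ on average. Fix $\eta$ so small that this exceeds $g$.

Apply (6) with $m^z$ in place of the true plant. It shows that $\gamma\ge c$ on a small product neighborhood $E^z$ of $m^z$, contained in some $G_\kappa$. Shrink $E^z$ until $|e|<\gamma$ at all pairs other than $z$. By the equality in (6), the policy of every mode in $E^z$ seeks $z$.

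Suppose $z$ is executed only finitely often. Each factor of $\bar w_t$ then either stops changing and has full support, or concentrates at its true value, which $m^z$ shares. Thus $\liminf w_t(E^z)>0$. By (4) and (2), $z$ is executed infinitely often, a contradiction.

So all counts diverge, and the inverse Sanov theorem gives $w_t(E^z)\ge e^{-Cn_z(t)}$ eventually. Using (4) and (2) again,
$$S\,(n_z(T)+S)\ge cT\,e^{-CSn_z(T)}-O(1).$$
Taking logarithms proves the claim. ∎

The optimal pairs need many more visits than this, as Boone & Maillard (2025) observe for efficient learners in general. When optimal policies tie, these visits are decided by posterior fluctuations of order $n^{-1/2}$. They are controlled by an anti-concentration bound, a device familiar from bandit problems (Agrawal & Goyal, 2013).

Let $\delta_z(t)$ be the value of $d_z$ at the empirical frequencies, and zero if there are no data. By the law of the iterated logarithm, eventually
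$$n_z(t)\,\delta_z(t)^2\le C\log\log t\quad\text{for all }z.\tag{7}$$

**Lemma 4.** *Let $n=n_z(t)$ be large, let $\delta=\delta_z(t)$ and $|x|$ be small, and let $n^{-2/3}\le\rho\le n^{-1/2}$. Then*
$$\bar w_t\bigl\{|r_m(z)-r(z)-x|+\|p_m(z)-p(z)\|_1\le\rho\bigr\}\ge c\,(n\rho^2)^S\,e^{-Cn(\delta^2+x^2)}.$$

*Proof.* Let $J$ be the support of $p(z)$. The empirical law $\hat p$ is supported on $J$, with entries at least $c$ there. The mass of $p_m(z)$ outside $J$ has posterior mean at most $C/n$, so it is below $\rho/8$ with probability at least $1/2$. This mass is independent of the renormalized restriction $v$ of $p_m(z)$ to $J$, which is Dirichlet.

By Stirling's formula, the density of $v$ on the ball $\|v-p(z)\|_1\le\rho/4$ is at least
$$c\,n^{(|J|-1)/2}e^{-n\mathrm{KL}(\hat p\|v)}\ge c\,n^{(|J|-1)/2}e^{-Cn(\delta^2+\rho^2)}.$$
The ball has volume at least $c\rho^{|J|-1}$. The same estimate, centered at $r(z)+x$, applies to the Beta factor. Multiply the two bounds and use $n\rho^2\le1$. ∎

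Imposing the event in Lemma 4 is called *tilting $z$ by $x$ at precision $\rho$*. Below, some pairs are tilted by amounts tending to zero, and all others are restricted to $d_z\le\varepsilon_1$. Eventually the resulting set lies in $\mathcal B$, and its mass is at least $c$ times the product of the bounds in Lemma 4. With $H:=H_{1/2}$, its modes satisfy $|e(z)-x|\le H\rho$ at each tilted pair.

For a sufficiently large constant $C_0$, define
$$n_*(t):=\min_{z\in\mathcal Z^*}n_z(t),\qquad D_t:=\sum_{z\in\mathcal Z^*}n_z(t)\delta_z(t)^2,\qquad W_T:=\sum_{t\le T}e^{-C_0D_t}.$$
By (7), $W_T\ge T/(\log T)^C$ eventually.

**Theorem 2.** *Eventually $n_*(t)\ge cW_t$. Moreover, for each $z\in\mathcal Z^*$, the modes in $\mathcal B$ whose policies seek $z$ eventually have posterior mass at least $(\log t)^{-C}$.*

*Proof.* Let $z$ be a least executed pair of $\mathcal Z^*$ at time $t$. Use the precisions $\rho_{z'}=n_{z'}(t)^{-1/2}\le\rho_z$. Tilt $z$ by $(H+2H/\mu^*(z))\rho_z$, and every other $z'\in\mathcal Z^*$ by $-H\rho_{z'}$. Then $-2H\rho_z\le e\le0$ on $\mathcal Z^*\setminus\{z\}$, and $\mu^*\cdot e>0$. By Lemma 3(a), the policies of these modes seek $z$. Their mass is at least $ce^{-CD_t}$.

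By (4), $z$ is executed within $S$ cycles with probability at least $ce^{-C_0D_t}$. Its first such execution raises a count that is minimal in $\mathcal Z^*$ at that moment. There are at most $|\mathcal Z|(n_*(T)+S+1)$ executions of this kind up to time $T+S$, and each lies in at most $S$ windows. So (2) gives the first claim.

In particular $t^{3/4}\le n_*(t)\le t$ eventually, so the common precision $t^{-1/2}$ is admissible on $\mathcal Z^*$. With this precision the same tilts work for every $z\in\mathcal Z^*$. The mass is at least $c(n_*(t)/t)^Ce^{-CD_t}\ge(\log t)^{-C}$. ∎

## 6. Connectedness

If the optimal region has two components, the data never settle which of them is better. Tied bandit arms behave similarly (Han, 2026), but switching between arms is free. Here, traveling back and forth between components requires errors.

**Theorem 3.**

*(a) If the plant is connected, there is $\beta>0$ such that eventually $\Pr(\Delta(z_t)>0\mid\mathcal F_t)\le t^{-\beta}$. In particular, the average reward tends to $g$ almost surely.*

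*(b) If the plant is disconnected, then $R_T\ge T/(\log T)^C$ eventually. Moreover, for each $\eta>0$ there is $c_\eta>0$ with $\Pr(R_T\ge c_\eta T)\ge1-\eta$ for all large $T$. Consequently $\mathbb ER_T=\Theta(T)$, and $\limsup R_T/T>0$ almost surely.*

*Proof.* (a) Theorem 1 and the inverse Sanov theorem give $w_t(\mathcal B^c)\le t^{-\beta}$ eventually. Modes in $\mathcal B$ make no error by Lemma 3(b). Now apply (2).

(b) Let $F_1$ be the pairs of $\mathcal Z^*$ in the component of Lemma 2(a), and let $F_2$ be those in another component. Each $F_i$ carries an optimal flow. At the precisions $\rho_z=n_z(t)^{-1/2}$, tilt the pairs of $F_i$ by $2H\rho_z$ and the rest of $\mathcal Z^*$ by $-H\rho_z$. By Lemma 3(a), this gives modes of mass at least $ce^{-CD_t}$ whose policies seek $F_i$.

Concatenate a path to $F_1$ with a path to $F_2$. The result contains an error, and by Lemma 1 it is executed with probability at least $ce^{-C_0D_t}$. By (2) and Theorem 2, there is an almost surely finite $t_0$ such that
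$$W_t\ge1\quad\text{and}\quad\min\{R_t,n_*(t)\}\ge cW_t\qquad(t\ge t_0).$$
This proves the first claim.

To remove the logarithm, put $\theta:=1/(2C_0|\mathcal Z|)$. Consider the event that, for every pair and every $n\le T$, the first $n$ entries of its sequence have an empirical error $\delta$ with
$$n\delta^2\le M+\theta\log(T/n).$$
By Hoeffding's maximal inequality, a violation with $T2^{-j-1}<n\le T2^{-j}$ has probability at most $Ce^{-c(M+\theta j)}$. Summing over $j\ge0$, one can fix $M$ so that the event has probability at least $1-\eta/2$ for every $T$.

On this event, for $t_0<t\le T$ and with constants depending on $M$,
$$W_t-W_{t-1}=e^{-C_0D_t}\ge c\sqrt{n_*(t)/T}\ge c\sqrt{W_{t-1}/T}.$$
Since $W_t\le2W_{t-1}$, it follows that $\sqrt{W_t}-\sqrt{W_{t-1}}\ge c/\sqrt T$. If also $t_0\le T/2$, summation gives $W_T\ge cT$, and hence $R_T\ge c_\eta T$. Finally, $\Pr(t_0>T/2)\to0$. The claim about the upper limit follows from the reverse Fatou lemma. ∎

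Osband & Van Roy (2016) name two dangers of resampling at a fixed period: the controller may never learn, or it may pay for switching forever. In the present setting only the second occurs, and only in disconnected plants.

**Corollary.** *Suppose the mode is redrawn only every $\tau$ cycles, for a fixed $\tau$. The average reward tends to $g$ almost surely if the plant is connected. If it is disconnected, this has probability zero.*

*Proof.* Start at a drawing time. As in Lemma 1, a policy shared by modes of mass $x$ in $G_\kappa$ is drawn $S$ times in a row with probability at least $cx^S$. Thus (4) holds with $\tau S$ cycles, and for two policies in succession the bounds multiply. Theorems 1–3 use Lemma 1 only in these two forms. Their proofs therefore apply with the sums in (2) and in $W_T$ restricted to drawing times. In the connected case, errors occur only in periods whose mode lies outside $\mathcal B$. ∎

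## 7. Consistency

The failure in Theorem 3(b) comes from an exact tie, which the prior regards as impossible. At plants drawn from the prior itself there is no such failure, provided ties are broken by a common criterion. Recall that a policy is *Blackwell optimal* if it is optimal for all discount factors close to one. An action is called Blackwell optimal in the same sense. For such policies, the agreement that Ortega & Braun (2010b) assume under the name of consistency can be derived where it is needed. The proof combines martingale convergence, as used for bandits by Kalkanli & Özgür (2020), with a comparison of optimal values in the manner of Kumar & Becker (1982).

**Theorem 4.** *Let the prior be any probability measure on the modes, and let each $\pi_m$ be Blackwell optimal. For prior-almost every $m^*$, the conditional probability that $a_t$ is Blackwell optimal for $m^*$ at $s_t$ tends to one almost surely.*

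*Proof.* Draw $m^*$ from the prior. Then $w_t$ is its conditional law given $\mathcal F_t$. Let $w_\infty$ be its conditional law given the whole history. Let $\mathcal Z_\infty$ be the pairs executed infinitely often, and $\mathcal S_\infty$ their states. On $\mathcal Z_\infty$, the mode $m^*$ is the limit of the empirical frequencies. Hence $w_\infty$-almost every mode agrees with $m^*$ there, and these pairs lead only into $\mathcal S_\infty$.

By martingale convergence, $w_t\{\pi_m(s)=a\}\to w_\infty\{\pi_m(s)=a\}$. If the limit is positive and $s\in\mathcal S_\infty$, then $(s,a)\in\mathcal Z_\infty$ by (2). So for $w_\infty$-almost every $m$, the policy $\pi_m$ uses only $\mathcal Z_\infty$ on $\mathcal S_\infty$. The same holds almost surely for $m^*$, whose conditional law is $w_\infty$.

On $\mathcal S_\infty$, each of $\pi_m$ and $\pi_{m^*}$ therefore has the same discounted values in $m$ as in $m^*$. For discount factors close to one, each is optimal in its own mode, so the two policies have equal values there. Thus the actions of $\pi_m$ on $\mathcal S_\infty$ are Blackwell optimal for $m^*$. Finally, $s_t\in\mathcal S_\infty$ eventually. ∎

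## 8. Excursions

Return to the priors of Section 3, and let the plant be connected. A mode that recommends leaving the optimal region must be wrong about some rarely executed pair. To reach that pair, such modes may have to be drawn $k+1$ times in a row. The first draw already causes an error. This imbalance governs the regret.

**Theorem 5.** *In a connected plant, eventually*
$$R_T\le T^{k/(k+1)}(\log T)^C.$$
*If there is no outer error, then $R_T\le(\log T)^C$ eventually. If in addition every state has a single error-free action, then $R_T=O(\log T)$ almost surely.*

*Proof.* For a law at $z$ that violates the condition defining $G_\kappa$, the divergence from the true law tends to infinity uniformly as $\kappa\to0$. By Theorem 1 and the inverse Sanov theorem, one can therefore fix $\kappa$ with $w_t(G_\kappa^c)\le t^{-2}$ eventually. Next fix $C_1$ so that, eventually, every pair outside
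$$U_t:=\{z:n_z(t)<C_1\log t\}$$
satisfies $w_t\{d_z>\varepsilon_0/H_\kappa\}\le t^{-2}$. By Theorem 2, $U_t\cap\mathcal Z^*=\emptyset$ eventually.

Let $\xi_t$ be the mass of the modes in $G_\kappa$ that have $|e|\le\varepsilon_0$ outside $U_t$ and whose policy makes an inner error. An inner error in cycle $t$ has probability at most $\xi_t+Ct^{-2}$. By (2), Lemma 2(c) and Theorem 3(a),
$$R_T\le C\sum_{t\le T}\xi_t+O(1).\tag{8}$$

Among these modes, a set of mass at least $c\xi_t$ shares one policy $\pi$. The states that $\pi$ can reach from the site of its inner error form a closed set. By Lemma 3(b), $\pi$ uses some $z\in U_t$ in this set. Take a shortest path of $\pi$ from that site to $z$, and keep the part that starts at its last state $s'$ in $\mathcal S^*$. This part has at most $k+1$ pairs.

By Theorem 2, modes of mass at least $(\log t)^{-C}$ share a path from $s_t$ to $s'$. Concatenating the two paths and applying Lemma 1 gives
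$$\Pr(\text{a pair of }U_t\text{ is executed within }3S\text{ cycles}\mid\mathcal F_t)\ge\frac{\xi_t^{\,k+1}}{(\log t)^C}.\tag{9}$$
For $t\le T$, this event requires executing a pair whose count is below $C_1\log T$. It therefore occurs for at most $C\log T$ values of $t$. By (2), $\sum_{t\le T}\xi_t^{k+1}\le(\log T)^C$ eventually. Hölder's inequality and (8) prove the first claim.

Now suppose there is no outer error. Use $\pi$ only for the action at $s'$. If this pair is not $z$, the rest of the path runs outside $\mathcal S^*$, from some state $s''$ to $z$. Put $\varepsilon:=H(c_0\log t)^{-1/2}$. At the precisions $n_{z'}(t)^{-1/2}\le\varepsilon/H$, tilt $z$ by $(K+1)\varepsilon$ and all other pairs by zero. Since $n_z(t)\varepsilon^2\le C$, Lemma 4 and (7) show that these modes have mass at least $(\log t)^{-C}$. By Lemma 3(c), their policies have a path from $s''$ to $z$. Thus (9) holds with $\xi_t$ in place of $\xi_t^{k+1}$, which proves the second claim.

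If the error-free policy is also unique, all modes in $\mathcal B$ share it. It supplies both the path to $s'$ and the path from $s''$ to $z$. The right-hand side of (9) can then be replaced by $c\xi_t$, which proves the last claim. ∎

A single outer error makes the regret polynomial. The reason is not particular to the rule: fast convergence of the action probabilities is itself expensive. The first step below is the change-of-measure argument of Lai & Robbins (1985).

**Theorem 6.** *Consider any controller that attains the optimal average reward almost surely in every connected plant. Let $m^*$ be connected and have an outer error. If the conditional error probability in $m^*$ is almost surely $O(t^{-\beta})$ for some $\beta>0$, then almost surely*
$$\limsup_{T\to\infty}\frac{\log R_T}{\log T}\ge\beta.$$

*Proof.* The plant $m^z$ from Theorem 1 is connected. Indeed, its optimal reward exceeds $g$, so each of its components uses $z$.

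Suppose that with positive probability $z$ is executed at most $n$ times in $m^*$. On this event the likelihood ratio of $m^z$ to $m^*$ never falls below $\eta^{2n}$. In $m^*$, the upper limit of the average reward is almost surely at most $g$. So the same happens with positive probability in $m^z$, a contradiction. Hence every pair is executed infinitely often.

Applied to an outer error, this and (2) give $\sum_t t^{-\beta}\mathbf 1\{s_t\notin\mathcal S^*\}=\infty$. If $V_T=O(T^{\beta'})$ for some $\beta'<\beta$, summation over dyadic blocks would make this series converge. Lemma 2(c) transfers the conclusion from $V_T$ to $R_T$. ∎

## 9. Exponents

It remains to see which exponents occur. A *chain* has states $0,\dots,k$, with $k\ge1$, and all states are conceivable successors. There are two actions.

- Action $b$ has reward probability $1/2$ and leads to state $0$.
- Action $f$ at state $i$ has reward probability $1/2-\Delta_i$, where $0<\Delta_i<1/2$. For $i<k$ it leads to $i+1$. At $k$ it stays with probability $\lambda\in[0,1]$ and otherwise leads to $0$.

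Here $g=1/2$, $h=0$ and $\mathcal S^*=\{0\}$. The errors are exactly the $f$-pairs.

Let $z:=(k,f)$ and $\ell_i:=\Delta_i+\dots+\Delta_{k-1}$, so that $\ell_k=0$. For a candidate law $(r',p')$ at $z$, define
$$\varphi_i(r',p'):=r'-\tfrac12-\sum_jp'(j)\min\{\ell_i,\ell_j\}.$$
Let $I_i$ be the minimum of $\mathrm{KL}(r(z)\|r')+\mathrm{KL}(p(z)\|p')$ subject to $\varphi_i\ge0$. Then $\infty>I_0\ge\dots\ge I_k>0$. The number $I_i$ measures the evidence that one execution of $z$ provides against taking $f$ at state $i$.

**Theorem 7.** *In a chain, almost surely,*
$$\lim_{T\to\infty}\frac{\log R_T}{\log T}=1-\frac{I_0}{I_0+\dots+I_k}.$$
*For each $k$, this limit takes every value in $(0,k/(k+1)]$.*

*Proof.* First let $m$ agree with $m^*$ except at $z$. Take any solution of (1), shifted so that $h_m(0)=0$. The claim is that $\varphi_i\le0$ if $b$ is maximizing at $i$, and $\varphi_i\ge0$ if $f$ is. Note that $g_m\ge1/2$.

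If $g_m>1/2$, then $b$ can be maximizing only where $h_m<0$. By induction from state $0$, only $f$ is maximizing at each state, and $h_m(k)-h_m(j)\ge\ell_j$. The equation at $k$ then gives $\varphi_0>0$, so all $\varphi_i$ are positive.

If $g_m=1/2$, then $h_m(j)=\max\{v-\ell_j,0\}$ with $v:=h_m(k)\ge0$. The function $\psi(x):=r'-\frac12-\sum_jp'(j)\min\{x,\ell_j\}$ is non-increasing, and $\varphi_i=\psi(\ell_i)$. The equation at $k$ says that $\psi(v)\le0$, with equality if $v>0$ or if $f$ is maximizing at $k$. If $b$ is maximizing at $i$, then $v\le\ell_i$, so $\varphi_i\le0$. If $f$ is, then $v\ge\ell_i$ and $\psi(v)=0$, so $\varphi_i\ge0$. This proves the claim.

Modes that are close to $m^*$ at all pairs except $z$ have bounded diameter, whatever their law at $z$. By compactness, for each $\eta>0$, all sufficiently close modes choose $f$ at $i$ when $\varphi_i\ge\eta$, and $b$ when $\varphi_i\le-\eta$.

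By Theorem 3(a) and (2), at each state the count of $f$ is negligible compared with the count of $b$. Also, $(i,b)$ is executed at most once more than $(i-1,f)$ for $i\geq1$. Hence $n(t):=n_z(t)$ is negligible compared with every other count. The minimal divergence subject to $\varphi_i\ge x$ is convex and finite for $x<1/2$, so it is continuous at $x=0$. The inverse Sanov theorem now gives
$$w_t\{\pi_m(i)=f\}=e^{-(I_i+o(1))\,n(t)}.\tag{10}$$
For small $\kappa$, this remains true after intersecting the set with $G_\kappa$.

Put $I:=\sum_iI_i$. By Lemma 1, applied to the path $b,f,\dots,f$, the pair $z$ is executed within $k+2$ cycles with probability at least $e^{-(I+o(1))n(t)}$. As in Theorem 1, this yields $n(t)\ge(1-o(1))(\log t)/I$.

For the reverse bound, fix $j$ with $j\beta>1$. The event that $j$ consecutive errors start at time $t$, each with conditional probability at most $t^{-\beta}$, has probability at most $t^{-j\beta}$. So runs of errors eventually have length less than $j$. Every late execution of $z$ thus belongs to a bounded run that starts at state $0$ with $k+1$ actions $f$. If $n(t)\ge(1+\eta)(\log t)/I$ at its start, then by (10) the conditional probabilities of these actions eventually have product at most $t^{-1-\eta/2}$. By the same Borel–Cantelli argument, there are finitely many such runs. Therefore $n(t)\sim(\log t)/I$.

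By (10), the error probability at state $0$ is $t^{-I_0/I+o(1)}$. Since $V_T=o(T)$, equation (2) gives $N_T=T^{1-I_0/I+o(1)}$. Lemma 2(c) gives the same for $R_T$.

Finally, consider the range of the limit. If $\lambda=1$, all $I_i$ equal $\mathrm{KL}(r(z)\|1/2)$, and the limit is $k/(k+1)$. Now let $\lambda=0$, $\Delta_0=1/4$ and $\Delta_1=\dots=\Delta_k\to0$. Then $I_i\to0$ for $i\ge1$, as one sees by taking $p'=p(z)$ and $r'=1/2+\ell_i$. The true law has $\varphi_0\le-1/4$, so $I_0\ge c$ by Pinsker's inequality, and the limit tends to zero.

Each $I_i$ is continuous in the parameters. It is lower semicontinuous by compactness. It is upper semicontinuous because the minimum is approached by laws of full support with $\varphi_i>0$. Hence all intermediate values occur. ∎

For $\lambda=1$, the error probability of the rule is $t^{-1/(k+1)+o(1)}$. No controller of the kind considered in Theorem 6 achieves $O(t^{-\beta})$ with $\beta>1/(k+1)$, since it must make $k+1$ consecutive errors infinitely often. In these plants the rule therefore has the best possible convergence exponent, together with the largest regret exponent that Theorem 5 allows.

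The results combine into the following classification.

**Theorem 8.** *Let the prior be as in Section 3. In every plant, the Bayesian control rule behaves in exactly one of three ways.*

1. *If the plant is connected and has no outer error, then $R_T\le(\log T)^C$ eventually.*
2. *If it is connected and has an outer error, there is $\beta>0$ such that almost surely*
$$\beta\le\limsup_{T\to\infty}\frac{\log R_T}{\log T}\le\frac{k}{k+1}.$$
*For each $k\ge1$, every number in $(0,k/(k+1)]$ is the almost sure limit of this ratio in some such plant.*
3. *If it is disconnected, then $\mathbb ER_T=\Theta(T)$. Almost surely, $\log R_T/\log T\to1$ and the average reward does not converge to $g$.*

*In the first two cases, the conditional probability of an error tends to zero at a polynomial rate, almost surely.*

*Proof.* The upper bounds are Theorem 5. The last statement and the third case are Theorem 3. By Theorem 3(a), the rule satisfies the hypotheses of Theorem 6, which gives the lower bound in the second case. The range of exponents is Theorem 7. ∎

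## 10. Summary and Conclusions

In finite communicating plants, the convergence of the Bayesian control rule requires neither finitely many operation modes nor bounded divergence processes. Under Dirichlet-type priors, a single condition on the true plant is necessary and sufficient: its optimal region must be connected.

Convergence does not imply efficiency. As soon as an error is possible in a state that optimal control avoids, abandoned experiments impose a polynomial cost that recurs forever. This case is not exceptional. Suppose the error-free policy is unique and the conceivable successors are exactly the possible ones. Lemma 3(b) then shows that all nearby plants fall into the same case, so the polynomial case can have positive prior probability.

The constants obtained here depend on the plant and the prior, and no attempt was made to control their growth with the number of states. The rates in the connected cases hold almost surely and are not claimed in expectation. The exact exponent has been computed only for chains. Whether $\log R_T/\log T$ converges in every connected plant remains open.
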